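# A logarithmic constant rank condition and the minimal constraint qualifications associated with second-order sequential optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential optimality conditions AKKT2 and CAKKT2 each have a minimal constraint qualification under which they imply the classical weak second-order condition. We determine what these two qualifications require of the constraints, in nonlinear programs where the sequences need not be strictly feasible. We prove that AKKT2-regularity (CCP2) is equivalent to the first-order cone-continuity property together with constant rank of the active gradients. Second-order complementarity relaxes the rank requirement to a logarithmic constant rank condition, which is necessary for CAKKT2-regularity and, under the Mangasarian-Fromovitz condition, sufficient. In general, we characterize CAKKT2-regularity by the solvability of semidefinite systems. When the Hessians are locally Lipschitz, all subsystems of the constraints are CAKKT2-regular if, and only if, every family of active constraints, viewed as equations, has a local error bound. Finally, CAKKT2-regularity implies Abadie's condition, but polynomial examples show that it is independent of its first-order counterpart.

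**Keywords:** second-order optimality conditions, tangent multipliers, constraint qualifications, constant rank, error bounds.

## 1 Introduction

Global convergence of second-order algorithms is usually stated in terms of the Weak Second-order Optimality Condition (WSOC). In [5], WSOC was obtained under the Mangasarian-Fromovitz condition (MFCQ) and the Weak Constant Rank property (WCR), which asks that the family of all active gradients have locally constant rank.

The sequential condition AKKT2 of [2] allowed these hypotheses to be replaced by AKKT2-regularity, or CCP2. This is the weakest property of the constraints under which AKKT2 implies WSOC. Haeser [9] then strengthened AKKT2 to CAKKT2, by adding the first-order complementarity of [6] and a second-order complementarity for tangent multipliers. The corresponding minimal property, CAKKT2-regularity, is strictly weaker than AKKT2-regularity. For later variants of the sequential conditions, see [12, 13].

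Both regularity properties are defined by outer semicontinuity of cones of vectors and matrices, and neither definition mentions a rank. We ask how much of the constant rank hypothesis they actually remove.

The available results are mostly sufficient conditions and examples. AKKT2-regularity follows from MFCQ with WCR, and from the constant rank constraint qualification (CRCQ) of [11] or its relaxed form ([2]). Difficulties caused by a discontinuous critical subspace are discussed in [10]. The recent work [16] uses directional rank conditions and error bounds to obtain second-order conditions for all multipliers, with applications to augmented Lagrangians. We are not aware of a previous result deriving a rank condition from either regularity property.

The answer can be seen by comparing two descriptions of a half-plane at the origin:

$$\text{(A)}\quad g_1:=x_2\le0,\ \ g_2:=x_2e^{x_1}\le0;\qquad\qquad\text{(B)}\quad g_1:=x_2\le0,\ \ g_2:=x_2-x_1^2\le0 .$$

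In both, MFCQ holds and the rank jumps from one to two. Hence the critical direction $(1,0)$ is a combination $\alpha_1\nabla g_1(x)+\alpha_2\nabla g_2(x)$ at nearby points. The tangent multipliers $\theta_i:=2\alpha_i^2$ then hide the negative curvature of $f:=-x_1^2/2$, and AKKT2-regularity fails.

Second-order complementarity accepts these multipliers only if $\alpha_ig_i(x)\to0$. This happens in (B), along the $x_1$-axis. It cannot happen in (A), which is adapted from [9], because $\nabla g_2(x)-g_2(x)(1,0)$ is parallel to $\nabla g_1(x)$. In other words, the rank in (A) becomes constant once each gradient is corrected by a bounded multiple of its own constraint value. We call this *logarithmic constant rank* (LCR).

In Section 2 we prove that AKKT2-regularity implies WCR and that CAKKT2-regularity implies LCR. No other constraint qualification is assumed, so the proof must exclude that multipliers of a zero objective gradient supply the missing curvature. This characterizes AKKT2-regularity in general, and CAKKT2-regularity under MFCQ. Section 3 characterizes CAKKT2-regularity without MFCQ and relates it to error bounds. Section 4 compares it with first-order constraint qualifications, and Section 5 concludes. The optional strictly feasible constraints of [9] are considered only in Remark 1.

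**Notation:** We use the Euclidean norm for vectors and the Frobenius norm and inner product $\langle\cdot,\cdot\rangle$ for matrices. The symmetric $n\times n$ matrices are denoted by $\mathrm{Sym}(n)$, and $X\succeq0$ means that $X$ is positive semidefinite. The letter $C$ denotes positive constants, not always the same.

## 2 Rank conditions

Consider the problem

$$\text{Minimize } f(x),\quad\text{subject to } h_i(x)=0,\ i\in\mathcal E,\quad g_i(x)\le0,\ i\in\mathcal I,$$

with finitely many functions of class $C^2$ on $\mathbb R^n$, and fix $x^*$ in the feasible set $\Omega$. Inactive constraints play no role in the conditions below ([9, Section 2]), so we assume that all constraints are active at $x^*$.

Let $\mathcal A:=\mathcal E\cup\mathcal I$ and $m:=|\mathcal A|$, and write $a_i$ for $h_i$ or $g_i$. Sums without a range run over $\mathcal A$. Define

$$\Lambda:=\{\lambda\in\mathbb R^m:\lambda_i\ge0,\ i\in\mathcal I\},\qquad S:=\{d:\nabla a_i(x^*)^Td=0,\ i\in\mathcal A\},$$

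$$\mathcal L:=\{d:\nabla a_i(x^*)^Td=0,\ i\in\mathcal E;\ \ \nabla a_i(x^*)^Td\le0,\ i\in\mathcal I\}.$$

Let $r:=n-\dim S$ be the rank of the gradients at $x^*$, and let $\Pi$ be the orthogonal projection onto the critical subspace $S$.

The optimality conditions depend on $f$ only through $(w,W):=(\nabla f(x^*),\nabla^2f(x^*))$, and every pair in $\mathbb R^n\times\mathrm{Sym}(n)$ arises from some $f$. The vector $w$ satisfies KKT if $w+\sum\lambda_i\nabla a_i(x^*)=0$ for some $\lambda\in\Lambda$. The pair $(w,W)$ satisfies WSOC if, for one such $\lambda$,

$$d^T\Big(W+\sum\lambda_i\nabla^2a_i(x^*)\Big)d\ge0\quad\text{for all }d\in S.\tag{1}$$

For sequences $x^k\to x^*$, $\lambda^k\in\Lambda$ and $\theta^k\in\mathbb R^m_+$, consider:

*i)* $w+\sum\lambda_i^k\nabla a_i(x^k)\to0$;

*ii)* $\liminf\lambda_{\min}(Q_k)\ge0$, where $Q_k:=W+\sum\lambda_i^k\nabla^2a_i(x^k)+\sum\theta_i^k\nabla a_i(x^k)\nabla a_i(x^k)^T$;

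*iii)* $\lambda_i^ka_i(x^k)\to0$ for all $i$;

*iv)* $\theta_i^ka_i(x^k)^2\to0$ for all $i$.

We call $w$ an AKKT vector if *i)* holds for some sequences, and a CAKKT vector if *i)* and *iii)* do. We call $(w,W)$ an AKKT2 pair if *i)* and *ii)* hold for some sequences, and a CAKKT2 pair if all four conditions do.

The point $x^*$ is *(C)AKKT-regular* if every (C)AKKT vector satisfies KKT. It is *(C)AKKT2-regular* if every (C)AKKT2 pair satisfies WSOC. These formulations are equivalent to the original definitions by outer semicontinuity ([2, 3, 4] and [9, Theorem 4.3]). AKKT-regularity is also called the cone-continuity property (CCP).

**Definition 2.1.** The *Logarithmic Constant Rank* condition (LCR) holds at $x^*$ if there is $C$ such that, for every $x$ near $x^*$, there are vectors $b_i$ with $\|b_i\|\le C$ and

$$\operatorname{rank}\{\nabla a_i(x)-a_i(x)b_i:\ i\in\mathcal A\}\le r .$$

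WCR is the case $b_i=0$. At points where no constraint vanishes, LCR says that the Jacobian of $(\log|a_i|)_{i\in\mathcal A}$ is within a bounded distance of the matrices of rank at most $r$.

We first express both rank conditions by means of sequences. Let $\mathcal V$ be the set of limits

$$v=\lim_k v^k,\qquad v^k:=\sum\alpha_i^k\nabla a_i(x^k),\qquad x^k\to x^*,\tag{2}$$

where the $\alpha_i^k$ may have any sign. Let $\mathcal V^C$ be the set of those limits that can be obtained with $\alpha_i^ka_i(x^k)\to0$ for all $i$.

**Lemma 2.1.** *WCR holds if, and only if, $\mathcal V\subseteq S^\perp$. Moreover, the following are equivalent:*

*a) LCR holds.*

*b) There is $C$ such that, for every $x$ near $x^*$, some subspace $T_x$ of dimension $n-r$ satisfies*

$$|\nabla a_i(x)^Tu|\le C|a_i(x)|\,\|u\|\quad\text{for all }u\in T_x,\ i\in\mathcal A.\tag{3}$$

*c) $\mathcal V^C\subseteq S^\perp$.*

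*In this case, $T_x\to S$ as $x\to x^*$.*

**Proof:** Under WCR, the span of the gradients at $x$ converges to $S^\perp$, so $\mathcal V\subseteq S^\perp$. If WCR fails, this span has dimension greater than $r$ along some sequence $x^k\to x^*$. It then contains a unit vector of $S$, and a cluster point of these vectors belongs to $\mathcal V\cap S$.

Under *a)*, take $T_x$ orthogonal to all the vectors $\nabla a_i(x)-a_i(x)b_i$. This gives *b)*. Under *b)*, the projection of $\nabla a_i(x)$ onto $T_x$ can be written as $a_i(x)b_i$ with $\|b_i\|\le C$, which gives *a)*.

By (3), any limit of the subspaces $T_x$ is contained in $S$, and it has the same dimension. Hence $T_x\to S$. Given $d\in S$ and $v\in\mathcal V^C$, choose $d^k\in T_{x^k}$ with $d^k\to d$. Then $|(v^k)^Td^k|\le C\|d^k\|\sum|\alpha_i^ka_i(x^k)|\to0$. Thus *b)* implies *c)*.

Assume *c)* and let $\delta:=1/(2\sqrt n)$. There is $C$ such that, for all $x$ near $x^*$ and all $\alpha\in\mathbb R^m$, the vector $v:=\sum\alpha_i\nabla a_i(x)$ satisfies

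$$\|\Pi v\|\le C\sum|\alpha_ia_i(x)|+\delta\|v\|.\tag{4}$$

Otherwise, we could take violations with $C=k$ and $x^k\to x^*$, normalized by $\|v^k\|=1$, and obtain $v\in\mathcal V^C$ with $\|\Pi v\|\ge\delta$.

As a function of $\alpha$, the right side of (4) is the support function of the compact convex set

$$\{(c_ia_i(x)+\nabla a_i(x)^Tu)_{i\in\mathcal A}:\ |c_i|\le C,\ \|u\|\le\delta\}.$$

This set therefore contains $(\nabla a_i(x)^Td)_{i\in\mathcal A}$ for every unit vector $d\in S$. Applying this to an orthonormal basis $\{d_l\}$ of $S$, we obtain $u_l$ with $\|u_l\|\le\delta$ and $|\nabla a_i(x)^T(d_l-u_l)|\le C|a_i(x)|$. Since $\|\sum_lt_l(d_l-u_l)\|\ge\|t\|/2$, the span of the $d_l-u_l$ satisfies *b)* with constant $2\sqrt n\,C$. □

We will use the classical lemma of Finsler and Debreu: if a symmetric matrix $P$ is positive definite on the kernel of a matrix $A$, then $P+\theta A^TA$ is positive definite for some $\theta>0$. Our main result is the following.

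**Theorem 2.1.** *If $x^*$ is AKKT2-regular, then WCR holds. If $x^*$ is CAKKT2-regular, then LCR holds.*

**Proof:** We prove both statements together. For the first, let $\mathcal U:=\mathcal V$ and call the AKKT2 pairs admissible. For the second, let $\mathcal U:=\mathcal V^C$ and call the CAKKT2 pairs admissible. In both cases, admissible pairs satisfy WSOC, and we must show that $\mathcal U\subseteq S^\perp$. Consider the convex cone

$$\mathcal B:=\Big\{\sum\lambda_i\nabla^2a_i(x^*):\ \lambda\in\Lambda,\ \sum\lambda_i\nabla a_i(x^*)=0\Big\}.$$

*Step 1. For all $v\in\mathcal U$ and $u\in\mathbb R^n$, there is $B\in\mathcal B$ such that*

$$d^TBd+2(u^Td)(v^Td)\ge0\quad\text{for all }d\in S.\tag{5}$$

Take sequences as in (2), and set $\lambda^k:=0$ and $\theta_i^k:=m\,t_k(\alpha_i^k)^2$ with $t_k\to+\infty$. In the second case, let $t_k$ grow slowly enough for *iv)* to hold. Put $W:=uv^T+vu^T$. By the Cauchy-Schwarz inequality, every unit vector $d$ satisfies

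$$d^TQ_kd\ge2(u^Td)(v^Td)+t_k\big((v^k)^Td\big)^2\ge-2\|u\|\,\|v-v^k\|-\frac{\|u\|^2}{t_k}.$$

Hence $(0,W)$ is admissible, and WSOC for this pair is (5).

*Step 2. If $B\in\mathcal B$ and $s\in S$, then $Bs\in\mathcal U$.*

Let $\lambda$ define $B$, and let $x^k:=x^*+s/k$. Taylor's formula gives

$$\sum k\lambda_i\nabla a_i(x^k)\to Bs,\qquad a_i(x^k)=O(k^{-2}).\tag{6}$$

Thus $Bs\in\mathcal V^C\subseteq\mathcal U$.

Suppose now that $v^Ts\ne0$ for some $v\in\mathcal U$ and $s\in S$.

*Step 3. No nonzero vector of $S$ is orthogonal to $\mathcal U$.*

Let $u\in S$ be orthogonal to $\mathcal U$, and take $B$ from Step 1 for $v$ and $u$. By Step 2, $u^TBu=u^TBs=0$. With $d:=u+\tau s$, inequality (5) becomes

$$\tau^2s^TBs+2\tau\big(\|u\|^2+\tau u^Ts\big)v^Ts\ge0\quad\text{for all }\tau\in\mathbb R.$$

The coefficient of $\tau$ must vanish, so $u=0$.

*Step 4. Some admissible pair violates KKT.*

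By Step 3, there are $v_1,\dots,v_l\in\mathcal U$ such that $\sum_j(v_j^Td)^2>0$ for all $d\in S\setminus\{0\}$. Apply Step 1 to each $v_j$ with $u:=-v_j$, and add the resulting matrices. We obtain $B\in\mathcal B$, defined by some $\lambda$, that is positive definite on $S$. For some $\theta>0$, the matrix

$$\sum\lambda_i\nabla^2a_i(x)+\theta\sum\nabla a_i(x)\nabla a_i(x)^T$$

is then positive definite at $x^*$, and hence near $x^*$.

Take $x^k:=x^*+s/k$, $\lambda^k:=k\lambda$ and $\theta_i^k:=k\theta$. By (6), conditions *i)*–*iv)* hold for the pair $(-Bs,0)$. Therefore $-Bs$ satisfies KKT and is orthogonal to $S$. This contradicts $s^TBs>0$. □

For the converse statements we need local coordinates. Call $J\subseteq\mathcal A$ a *basis* if $\{\nabla a_j(x^*)\}_{j\in J}$ is a basis of $S^\perp$. Then

$$\Phi_J(x):=\big(\Pi(x-x^*),\,a_J(x)\big)\in S\times\mathbb R^r$$

is a $C^2$ diffeomorphism near $x^*$. Denote its inverse by $\Psi_J(y,z)$. For $x=\Psi_J(y,z)$ and $d\in S$, the curve

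$$\xi(t):=\Psi_J(y+td,z)\tag{7}$$

passes through $x$ and keeps $a_J$ constant. Its derivatives $\xi'(0)$ and $\xi''(0)$ depend continuously on $x$. Also, $\Pi\xi'(0)=d$, and $\xi'(0)=d$ when $x=x^*$.

We will repeatedly consider, for $d\in S$, the linear system

$$\nabla a_i(x^*)^Te+d^T\nabla^2a_i(x^*)d=0,\quad i\in\mathcal A.\tag{8}$$

If $e$ solves (8), then every KKT multiplier $\lambda$ of $w$ satisfies

$$d^T\Big(W+\sum\lambda_i\nabla^2a_i(x^*)\Big)d=w^Te+d^TWd.\tag{9}$$

**Theorem 2.2.** *The point $x^*$ is AKKT2-regular if, and only if, it is AKKT-regular and satisfies WCR.*

**Proof:** By Theorem 2.1, WCR may be assumed in both directions. Fix a basis $J$. Near $x^*$, all gradients are spanned by those indexed by $J$, so every $a_i$ is constant along (7). Writing $d_x:=\xi'(0)$ and $e_x:=\xi''(0)$, we have

$$\nabla a_i(x)^Td_x=0,\qquad d_x^T\nabla^2a_i(x)d_x=-\nabla a_i(x)^Te_x,\qquad i\in\mathcal A.\tag{10}$$

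As $d$ ranges over $S$, the vector $d_x$ ranges over the subspace orthogonal to all gradients at $x$. Moreover, $\|e_x\|\le C\|d\|^2\le C\|d_x\|^2$.

Let $x^*$ be AKKT2-regular and let $w$ be an AKKT vector. The vectors $\sum\lambda_i^k\nabla a_i(x^k)$ are bounded. By (10), there is $\gamma>0$ such that, for all large $k$, the matrix $\gamma I+\sum\lambda_i^k\nabla^2a_i(x^k)$ is positive definite on the subspace orthogonal to the gradients at $x^k$. Suitable $\theta^k$ then make $(w,\gamma I)$ an AKKT2 pair. Hence $w$ satisfies KKT.

Conversely, let $x^*$ be AKKT-regular and let $(w,W)$ be an AKKT2 pair. Then $w$ satisfies KKT. For $d\in S$, conditions *i)*, *ii)* and (10) give

$$0\le\lim_k d_{x^k}^TQ_kd_{x^k}=d^TWd+w^Te_{x^*}.$$

Since $e_{x^*}$ solves (8), WSOC follows from (9). □

The sufficiency part follows the constant rank arguments of [2, 5]. The necessity part shows that AKKT2-regularity weakens the hypotheses of [5] only by replacing MFCQ with CCP. We now identify the role of LCR.

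**Theorem 2.3.** *LCR holds if, and only if, the limit $\lambda$ satisfies (1) whenever a pair $(w,W)$ satisfies i)–iv) with $\lambda^k\to\lambda$. Under MFCQ, CAKKT2-regularity is equivalent to LCR.*

**Proof:** Assume LCR. Given $d\in S$, choose $d^k\in T_{x^k}$ with $d^k\to d$. By (3) and *iv)*, we have $\sum\theta_i^k(\nabla a_i(x^k)^Td^k)^2\to0$. Taking the limit of $(d^k)^TQ_kd^k$ gives (1).

If LCR fails, take $v\in\mathcal V^C\setminus S^\perp$. The sequences in Step 1 of Theorem 2.1 show that $(0,-2vv^T)$ is a CAKKT2 pair with $\lambda^k=0$. For this pair, (1) fails with $\lambda=0$.

Under MFCQ, condition *i)* forces $\{\lambda^k\}$ to be bounded, and $\lambda=0$ is the only KKT multiplier of $w=0$. The last statement follows. □

**Remark 1.** In [9], some inequalities may be required to hold strictly along the sequences. The equivalence of *a)*–*c)* in Lemma 2.1 and Theorem 2.3 remain valid in that setting, with the same proofs, if $x$ and $x^k$ are restricted accordingly. We do not claim this for Theorem 2.1, whose proof uses the points $x^*+s/k$.

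## 3 Constraints satisfying CAKKT2-regularity

Inequality (3) is a pointwise analogue of the property that defines logarithmic vector fields ([14]). Integrating it, we can move in the critical directions while changing each constraint only by a factor close to one.

**Lemma 3.1.** *Assume LCR. There is $C$ such that, for all $x$ near $x^*$ and all small $d\in S$, some point $x'$ satisfies*

$$\Pi(x'-x)=d,\qquad\|x'-x\|\le2\|d\|,\qquad a_i(x')=\rho_ia_i(x),\ \ i\in\mathcal A,$$

*with $e^{-C\|d\|}\le\rho_i\le e^{C\|d\|}$.*

**Proof:** Since $T_\xi\to S$, the restriction of $\Pi$ to $T_\xi$ has an inverse of norm at most $2$ for all $\xi$ in a fixed ball around $x^*$. Hence, for a suitable $C$, the sets

$$F(\xi):=\{u:\ \Pi u=d,\ \|u\|\le2\|d\|,\ |\nabla a_i(\xi)^Tu|\le C\|d\|\,|a_i(\xi)|,\ i\in\mathcal A\}$$

are nonempty on that ball.

A differential inclusion whose right side is bounded, has a closed graph and has nonempty convex values admits an absolutely continuous solution, which continues until it reaches the boundary of the ball ([7, Chapter 2]). Thus $\xi'\in F(\xi)$, $\xi(0)=x$, has a solution on $[0,1]$ when $x$ is near $x^*$ and $d$ is small.

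Each function $\varphi:=a_i\circ\xi$ satisfies $|\varphi'|\le C\|d\|\,|\varphi|$ almost everywhere. By Gronwall's inequality, either $\varphi\equiv0$, or $\varphi$ never vanishes and $|\log(\varphi(1)/\varphi(0))|\le C\|d\|$. Take $x':=\xi(1)$. □

For $K\subseteq\mathcal A$, let $M_K:=\{x:a_K(x)=0\}$. We say that $K$ has a *local error bound* if $\operatorname{dist}(x,M_K)\le C\|a_K(x)\|$ for some $C$ and all $x$ near $x^*$.

**Proposition 3.1.** *Assume LCR. Near $x^*$, the set $M_{\mathcal A}$ is a $C^2$ manifold with tangent space $S$ at $x^*$, and $\mathcal A$ has a local error bound. System (8) is solvable for every $d\in S$. Consequently, if (1) holds for one KKT multiplier, it holds for all of them.*

**Proof:** Fix a basis $J$ and apply Lemma 3.1 with $x:=x^*$ and $d:=y$. The resulting point lies in $M_{\mathcal A}$, so it equals $\Psi_J(y,0)$. Therefore $M_{\mathcal A}=M_J$ near $x^*$, which gives the manifold and the error bound. Differentiating $a_i(\Psi_J(td,0))=0$ twice gives a solution of (8). The last statement follows from (9). □

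These conclusions do not suffice for CAKKT2-regularity.

**Example 3.1.** Let $g_1:=x_2$, $g_2:=x_3$ and $g_3:=x_2+x_1x_3$, at $x^*:=0\in\mathbb R^3$. MFCQ holds, both $S$ and $M_{\mathcal A}$ equal the $x_1$-axis, and $\mathcal A$ has a local error bound. At $x^k:=(0,0,1/k)$ we have $g_1=g_3=0$ and $k(\nabla g_3-\nabla g_1)=(1,0,0)$. Hence LCR fails, and so does CAKKT2-regularity.

When the Lagrange multipliers are unbounded, second derivatives must also be controlled relative to the constraint values. The next definition states the control that is needed.

**Definition 3.1.** A pair $(e,X)\in\mathbb R^n\times\mathrm{Sym}(n)$ with $X\succeq0$ is *liftable* if, for every $\delta>0$, there are $C$ and a neighborhood of $x^*$ with the following property. At each $x$ in the neighborhood, some pair $(e',X')$ within distance $\delta$ of $(e,X)$ satisfies $X'\succeq0$ and

$$\begin{aligned}
\nabla a_i(x)^TX'\nabla a_i(x)&\le Ca_i(x)^2,&&i\in\mathcal A,\\
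|\nabla a_i(x)^Te'+\langle\nabla^2a_i(x),X'\rangle|&\le C|a_i(x)|,&&i\in\mathcal E,\\
\nabla a_i(x)^Te'+\langle\nabla^2a_i(x),X'\rangle&\le C|a_i(x)|,&&i\in\mathcal I.
\end{aligned}\tag{11}$$

The following lemma adapts the polarity between outer and inner limits of cones, used at first order in [3, 4].

**Lemma 3.2.** *A pair $(e,X)$ with $X\succeq0$ is liftable if, and only if, $w^Te+\langle W,X\rangle\ge0$ for every CAKKT2 pair $(w,W)$.*

**Proof:** Let $(e,X)$ be liftable and let $(w,W)$ satisfy *i)*–*iv)*. Fix $\delta$, and let $(e^k,X^k)$ solve (11) at $x^k$. Then

$$\Big(w+\sum\lambda_i^k\nabla a_i(x^k)\Big)^Te^k+\langle Q_k,X^k\rangle\le w^Te^k+\langle W,X^k\rangle+CR_k,$$

where $R_k:=\sum|\lambda_i^ka_i(x^k)|+\sum\theta_i^ka_i(x^k)^2$. The lower limit of the left side is nonnegative, and $R_k\to0$. Thus $w^Te+\langle W,X\rangle\ge-\delta\|(w,W)\|$ for every $\delta>0$.

Suppose that $(e,X)$ is not liftable. Then there are $\delta>0$ and $x^k\to x^*$ such that (11), with $x=x^k$ and $C=k$, has no solution in the compact convex set

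$$Z:=\{(e',X'):\ \|(e',X')-(e,X)\|\le\delta,\ X'\succeq0\}.$$

By separation, some nonnegative combination of these affine inequalities is violated throughout $Z$. This gives $\lambda^k\in\Lambda$ and $\theta^k\ge0$ such that

$$\min_{Z}\ \big(u_k^Te'+\langle U_k,X'\rangle\big)>kR_k,$$

where $R_k$ is defined as above and

$$u_k:=\sum\lambda_i^k\nabla a_i(x^k),\qquad U_k:=\sum\lambda_i^k\nabla^2a_i(x^k)+\sum\theta_i^k\nabla a_i(x^k)\nabla a_i(x^k)^T.$$

The ball defining $Z$ contains a pair with $X'$ positive definite. Hence the constraint $X'\succeq0$ can be dualized without changing the minimum, with some multiplier $P_k\succeq0$. Put $(w_k,W_k):=(-u_k,P_k-U_k)$. Minimizing over the ball yields

$$-w_k^Te-\langle W_k,X\rangle-\delta\|(w_k,W_k)\|>kR_k.$$

In particular $(w_k,W_k)\ne0$. Scale $\lambda^k$, $\theta^k$ and $P_k$ so that this pair has norm one. Then $R_k\to0$, $w_k+u_k=0$ and $W_k+U_k\succeq0$. Any cluster point $(w,W)$ is therefore a CAKKT2 pair, and it satisfies $w^Te+\langle W,X\rangle\le-\delta$. □

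**Theorem 3.1.** *The point $x^*$ is CAKKT2-regular if, and only if, both of the following hold:*

*a) for every $e\in\mathcal L$, the pair $(e,0)$ is liftable;*

*b) for every $d\in S$, system (8) has a solution $e$ such that $(e,dd^T)$ is liftable.*

**Proof:** By Lemma 3.2 and Farkas' lemma, *a)* holds exactly when every CAKKT2 pair satisfies KKT. If *b)* also holds, Lemma 3.2 and (9) give WSOC.

Conversely, let $x^*$ be CAKKT2-regular. Then *a)* holds. By Theorem 2.1 and Proposition 3.1, system (8) has a solution $e$ for each $d\in S$. By (9), every CAKKT2 pair satisfies $w^Te+d^TWd\ge0$. Lemma 3.2 now gives *b)*. □

A *subsystem* is obtained by deleting any set of constraints, possibly empty. When regularity is required of all subsystems, the characterization becomes elementary. Recall that CRCQ means that every subfamily of active gradients has constant rank near $x^*$.

**Theorem 3.2.** *Every subsystem is AKKT2-regular at $x^*$ if, and only if, CRCQ holds. If the Hessians of the constraints are Lipschitz near $x^*$, the following are equivalent:*

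*a) Every subsystem is CAKKT2-regular at $x^*$.*

*b) Every $K\subseteq\mathcal A$ has a local error bound.*

*c) Whenever $\{\nabla a_j(x^*)\}_{j\in K}$ is linearly independent, possibly empty, and $\nabla a_i(x^*)$ belongs to its span, the function $a_i$ vanishes on $M_K$ near $x^*$.*

**Proof:** CRCQ passes to subsystems and implies AKKT2-regularity ([2]). The converse follows by applying Theorem 2.1 to each subsystem. Similarly, Theorem 2.1 and Proposition 3.1 show that *a)* implies *b)*.

The implication from *b)* to *c)* is in the spirit of [8]. The restriction of $a_i$ to the manifold $M_K$ has zero derivative at $x^*$. For any $\delta>0$, it is therefore $\delta$-Lipschitz near $x^*$. Let $x\in M_K$ be close to $x^*$, and let $\bar x$ be a nearest point to $x$ in $M_{K\cup\{i\}}$. Then

$$|a_i(x)|\le\delta\|x-\bar x\|\le\delta C|a_i(x)|.$$

Taking $\delta<1/C$ gives $a_i(x)=0$.

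Assume *c)*. Since this property passes to subsystems, it suffices to verify the conditions of Theorem 3.1 for the whole system. We use a basis that depends on the point.

Given $x$ near $x^*$, scan $\mathcal A$ in order of increasing $|a_i(x)|$. Keep an index whenever its gradient at $x^*$ is not spanned by the gradients already kept. This produces a basis $J$ such that each $\nabla a_i(x^*)$ is spanned by the gradients indexed by

$$J_i:=\{j\in J:\ |a_j(x)|\le|a_i(x)|\}.$$

By *c)*, the function $a_i\circ\Psi_J$ vanishes near the origin on $\{z_{J_i}=0\}$, and so do its first and second derivatives with respect to $y$. These derivatives are Lipschitz, so their norms are at most $C\|z_{J_i}\|$. At $\Phi_J(x)$ we have $\|z_{J_i}\|\le\sqrt m\,|a_i(x)|$. Hence, for fixed $d\in S$, the curve (7) satisfies

$$|(a_i\circ\xi)'(0)|+|(a_i\circ\xi)''(0)|\le C|a_i(x)|,\quad i\in\mathcal A.\tag{12}$$

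The constant and the neighborhood are uniform, because there are finitely many choices of $J$, $i$ and $J_i$. Thus $(\xi''(0),\xi'(0)\xi'(0)^T)$ solves (11).

By *c)*, $M_J=M_{\mathcal A}$ near $x^*$ for every basis $J$. The curve $\Psi_J(td,0)$ therefore does not depend on $J$, and its second derivative $e$ at zero solves (8). As $x\to x^*$, we have $(\xi'(0),\xi''(0))\to(d,e)$. This proves condition *b)* of Theorem 3.1.

Now let $e\in\mathcal L$ and $K:=\{i:\nabla a_i(x^*)^Te=0\}$, so that $\mathcal E\subseteq K$. The vector $e$ lies in the critical subspace of the subsystem $K$. Applying (12) to that subsystem gives vectors $e'\to e$ with $|\nabla a_i(x)^Te'|\le C|a_i(x)|$ for $i\in K$. For $i\notin K$, we have $\nabla a_i(x)^Te'<0$ near $x^*$. Hence $(e',0)$ solves (11), which proves condition *a)* of Theorem 3.1. □

In particular, for constraints with Lipschitz Hessians, the error bounds in *b)* ensure WSOC at a feasible limit point of any algorithm generating CAKKT2 sequences. Neither bounded multipliers nor WCR is needed.

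**Example 3.2.** Following Whitney's family of four lines ([15]), let

$$g_1:=x_2,\quad g_2:=x_3,\quad g_3:=x_2+x_3,\quad g_4:=x_2+(2+x_1)x_3,$$

at $x^*:=0\in\mathbb R^3$. Any two gradients are independent, and near $x^*$ any two constraints vanish together exactly on the $x_1$-axis. Thus *c)* holds and every subsystem is CAKKT2-regular. WCR fails, because the rank is three when $x_3\ne0$.

Unlike in system (A), WCR cannot be restored by multiplying the constraints by positive $C^2$ functions. Under WCR the rescaled constraints would be functions of two of them. The cross-ratio of their gradients would then be constant along the axis, whereas it varies with $x_1$.

**Remark 2.** The Lipschitz hypothesis in Theorem 3.2 cannot be dropped. The $C^2$ constraints $h_1:=x_2$ and $h_2:=x_2(1+\|x\|^{3/2})$ satisfy *c)* at $0\in\mathbb R^2$. For $x^k:=(0,k^{-2})$ and $\lambda^k:=(-k,k)$, conditions *i)* and *iii)* hold with $w=0$, and $\sum\lambda_i^k\nabla^2h_i(x^k)=\operatorname{diag}(3/2,15/4)$. Hence CAKKT2 holds for $f:=-x_1^2/2$ with $\theta^k=0$, but WSOC fails.

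## 4 Strength of the constraint qualification

CAKKT-regularity implies Abadie's condition, which states that the tangent cone to $\Omega$ at $x^*$ equals $\mathcal L$ ([4]). We will see that CAKKT2-regularity does not imply CAKKT-regularity, so the next result needs its own proof.

**Theorem 4.1.** *CAKKT2-regularity implies Abadie's condition.*

**Proof:** The tangent cone is always contained in $\mathcal L$. For the other inclusion, fix a basis $J$ and consider the closed cone

$$\Gamma:=\Big\{\lim_k a_J(x^k)/\tau_k:\ x^k\in\Omega,\ x^k\to x^*,\ \tau_k\to0^+\Big\}\subseteq\mathbb R^r.$$

By Theorem 2.1, Lemma 3.1 applies. The displacement in that lemma preserves feasibility, and its factors tend to one as $d\to0$. In representing an element of $\Gamma$, we may therefore keep $\tau_k$ and prescribe $\Pi(x^k-x^*)$ to be any sequence in $S$ tending to zero.

Let $d\in\mathcal L$ and $p:=(\nabla a_j(x^*)^Td)_{j\in J}$. It suffices to prove that $p\in\Gamma$. Indeed, prescribing $\Pi(x^k-x^*)=\tau_k\Pi d$ then gives $\Phi_J(x^k)/\tau_k\to\Phi_J'(x^*)d$, so that $(x^k-x^*)/\tau_k\to d$.

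Let $q$ be a nearest point to $p$ in $\Gamma$. Since $\Gamma$ is a cone, $(q-p)^Tq=0$. Also, $q$ is the unique nearest point in $\Gamma$ to $p':=(p+q)/2$. Represent $q$ by sequences $x^k,\tau_k$ with $\Pi(x^k-x^*)=0$. Let $\bar x^k$ minimize

$$f_k(x):=\frac1{2\tau_k}\|a_J(x)-\tau_kp'\|^2+\frac12\|\Pi(x-x^*)\|^2$$

over the intersection of $\Omega$ with a fixed small closed ball around $x^*$. Then

$$f_k(\bar x^k)\le f_k(x^k)=\frac{\tau_k}2\big(\|q-p'\|^2+o(1)\big).$$

It follows that $\bar x^k\to x^*$ and that $a_J(\bar x^k)/\tau_k$ is bounded. Each cluster point of the latter sequence lies in $\Gamma$, at distance at most $\|q-p'\|$ from $p'$. Hence $a_J(\bar x^k)/\tau_k\to q$. Consequently,

$$\nabla f_k(\bar x^k)\to w:=\sum_{j\in J}(q_j-p'_j)\nabla a_j(x^*),$$

and the matrices $\nabla^2f_k(\bar x^k)-\tau_k^{-1}\sum_{j\in J}\nabla a_j(\bar x^k)\nabla a_j(\bar x^k)^T$ converge to some $W$.

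For large $k$, the point $\bar x^k$ is a local minimizer of $f_k$ on $\Omega$. Every local minimizer satisfies CAKKT2 ([9, Theorem 2.1]). For each $k$, choose a sufficiently late term of a CAKKT2 sequence for $f_k$ at $\bar x^k$, and add $1/\tau_k$ to its tangent multipliers indexed by $J$. Since $a_j(\bar x^k)^2/\tau_k\to0$ for $j\in J$, the chosen terms satisfy *i)*–*iv)* at $x^*$ for the pair $(w,W)$.

Thus $w$ satisfies KKT, so $w^Td\ge0$, that is, $(q-p)^Tp\ge0$. Together with $(q-p)^Tq=0$, this gives $\|q-p\|^2\le0$. Hence $p\in\Gamma$. □

When $\mathcal I=\emptyset$, CAKKT-regularity is exactly condition *c)* of Lemma 2.1. For equality constraints it is therefore equivalent to LCR, and it follows from CAKKT2-regularity.

In view of Theorem 2.2, one might expect CAKKT2-regularity to be equivalent to CAKKT-regularity together with LCR. Both implications fail, even for polynomial constraints.

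**Example 4.1.** *CAKKT-regularity and LCR do not imply CAKKT2-regularity.* At $x^*:=0\in\mathbb R^3$, consider

$$h_1:=x_2,\qquad h_2:=x_2+x_3,\qquad h_3:=x_3(x_3^2+x_1^2x_2^2).$$

Here $S$ is the $x_1$-axis. We verify (3) in two cases.

If $|h_2(x)|\ge|x_2|/2$, let $T_x$ be spanned by $u:=(1,0,\zeta)$, where

$$\zeta:=-\frac{2x_1x_2^2x_3}{3x_3^2+x_1^2x_2^2},$$

with $\zeta:=0$ if the denominator vanishes. Then $\nabla h_1^Tu=\nabla h_3^Tu=0$ and $|\nabla h_2^Tu|=|\zeta|\le|x_2|\le2|h_2|$.

Otherwise $|x_2|\le2|x_3|$, and we take $u:=(1,0,0)$. Then $\nabla h_1^Tu=\nabla h_2^Tu=0$ and $|\nabla h_3^Tu|\le8|x_1||x_3|^3\le8|x_1||h_3|$. Thus LCR holds, and so does CAKKT-regularity.

Now take $x^k:=(0,k^{-1},k^{-3})$, $\lambda^k:=(0,0,k^5/2)$ and $\theta^k:=0$. We have

$$\lambda_3^k\nabla h_3(x^k)=\Big(0,0,\frac3{2k}\Big),\qquad\lambda_3^kh_3(x^k)=\frac1{2k^4},\qquad\lambda_3^k\nabla^2h_3(x^k)=\operatorname{diag}(1,0,3k^2).$$

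Hence CAKKT2 holds for $f:=-x_1^2/2$. All constraint Hessians vanish at $x^*$, so WSOC fails.

**Example 4.2.** *CAKKT2-regularity does not imply CAKKT-regularity.* At $x^*:=0\in\mathbb R^4$, consider

$$h_1:=x_4,\qquad h_2:=x_2-x_4,\qquad h_3:=x_3-x_4,$$

$$g_1:=x_1,\qquad g_2:=\tfrac13x_1^3-x_1x_4^4+(x_1-1)(x_2^2+x_3^2).$$

Here $S=\{0\}$, and $\mathcal L$ is the ray generated by $e:=(-1,0,0,0)$. At $x^k:=(0,0,0,1/k)$ we have $g_2=0$ and $k^4\nabla g_2=e$. Thus CAKKT holds for $f:=x_1$. KKT fails because $\nabla f^Te<0$, so $x^*$ is not CAKKT-regular.

To prove CAKKT2-regularity, by Theorem 3.1 we only need to show that $(e,0)$ is liftable. Let $\|x\|\le1/2$ and keep $e':=e$. We have

$$\nabla g_2(x)^Te=x_4^4-x_1^2-x_2^2-x_3^2.$$

If this number is nonpositive, $X':=0$ solves (11). Otherwise $|x_1|,|x_2|,|x_3|<x_4^2$, which gives $|h_2(x)|,|h_3(x)|\ge|x_4|/2$. Choose a unit vector $u=(0,u_2,u_3,0)$ with $u_2x_2+u_3x_3=0$, and set $X':=x_4^2uu^T$.

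The vector $u$ is orthogonal to $\nabla h_1$, $\nabla g_1$ and $\nabla g_2$, so the first line of (11) holds with $C=4$. The other two lines are immediate for the linear constraints. For $g_2$,

$$\nabla g_2(x)^Te+\langle\nabla^2g_2(x),X'\rangle\le x_4^4+2x_4^2(x_1-1)\le0.$$

Since $X'\to0$ as $x\to x^*$, the pair $(e,0)$ is liftable.

For these constraints, second-order information is needed even to guarantee that Lagrange multipliers exist. A CAKKT sequence may converge to $x^*$ when KKT fails there, while a CAKKT2 sequence cannot.

## 5 Conclusions

Both minimal second-order constraint qualifications contain a rank condition. AKKT2-regularity is exactly CCP together with WCR, so an analysis based on AKKT2 alone cannot dispense with constant rank. Second-order complementarity allows each gradient to be corrected by a bounded multiple of its constraint value, and under MFCQ this describes the gain exactly. When the Hessians are locally Lipschitz and regularity is required of all subsystems, the gain is the passage from CRCQ to local error bounds.

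The necessity results concern the sequential conditions themselves. A particular algorithm may generate sequences with additional properties, and may reach WSOC under weaker assumptions. Likewise, WSOC at local minimizers can be obtained from Abadie-type hypotheses ([1]). Example 3.1 shows that such hypotheses on the whole active set are not enough for CAKKT2 to imply WSOC.
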